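# How Much of a Low-Rank Gradient Can a Few Probes Find? Tight Laws for Zeroth-Order Frame Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning is cheaper when perturbations are confined to a subspace that contains the gradient. P-GAP seeks such a subspace by taking rank-$r$ singular frames of the average of a few Gaussian probes. We determine how much gradient energy any frames computed from $h$ probes can capture. For an $m\times n$ gradient of rank at most $s$, with $h,r,s\le n\le m$, the minimax share is of order

$$\frac{r^2+h+h^2/s}{mn}\ \text{ with adaptive probes},\qquad \frac{r^2+h+h^2/s^2}{mn}\ \text{ with non-adaptive probes}.$$

Frames computed from the Gaussian probe average stay at the order $r^2/(mn)$ of random frames, up to a budget proportional to $n$. Thus well-designed probes have quadratic returns long before recovery is possible, and adaptivity gains up to a factor $s$. Two rounds of rank-one probes are optimal up to constants. We also give tight adaptive and non-adaptive laws for a single update direction at every budget. All impossibility results allow exact answers and unlimited computation.

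## 1 Introduction

ZO methods fine-tune language models using forward passes alone (Malladi et al., 2023), at the price of a variance that grows with the number of perturbed parameters. One remedy is to perturb a weight matrix only along $UZV^\top$, where the frames $U,V$ have $r$ orthonormal columns. SubZero (Yu et al., 2024) draws the frames at random. P-GAP (Mi et al., 2025) learns them from the SVD of an average of $h$ Gaussian probes.

The analysis of P-GAP asks for a number of probes proportional to the parameter dimension. Its experiments use $h=10$ with $r\in\{128,256,512\}$. Matrix sensing does not cover this gap, because it starts at about $s(m+n)$ probes, where a rank-$s$ gradient can be recovered (Candès & Plan, 2011; Allen et al., 2026). This suggests a first question.

**Q1: *With fewer probes than the layer has columns, how much better than random frames can learned frames be?***

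Gaussian probes are order-optimal for recovery, and adaptivity cannot lower the order $s(m+n)$. Neither fact says what happens at smaller budgets, which leads to a second question.

**Q2: *Far below the recovery threshold, does it matter how the probes are chosen?***

This paper answers both with matching bounds.

- We find the optimal capture of rank-$r$ frames. Within the budget $h\le n$, a large constant-factor gain over random frames takes order $\min\{r^2,r\sqrt s\}$ adaptive probes, or order $\min\{r^2,rs\}$ non-adaptive probes.
- We separate three probe designs. Below the layer width, the best squared cosine with the gradient is of order $h/(mn)$ for Gaussian probes, $(h+h^2/s^2)/(mn)$ for non-adaptive probes, and $(h+h^2/s)/(mn)$ for adaptive probes.
- We give an explicit bound for P-GAP's budget. With ten probes and $r\ge128$, no scheme captures more than $1.29$ times what random frames capture from a uniformly oriented rank-one gradient.

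## 2 Preliminaries

**Notations.** The gradient of one layer is $S\in\mathbb R^{m\times n}$, with $n\le m$ and $d=mn$. We assume $1\le r,s\le n$ and $h\ge1$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The relations $\lesssim$ and $\asymp$ hide absolute constants only. $\Gamma$ denotes a standard Gaussian matrix. The effective rank is

$$s_{\rm eff}(S)=\|S\|^4/\|SS^\top\|^2\le\operatorname{rank}S .$$

**Probing Schemes.** A probe $Q_j\in\mathbb R^{m\times n}$ returns $\rho_j=\langle Q_j,S\rangle$. This is the limit of the two-point difference quotient, and it is exact for a linear loss. A scheme is a randomized Borel rule that makes at most $h$ probes. We compare four nested classes.

- **ad:** each probe may depend on earlier answers.
- **na:** all probes are chosen before any answer is seen.
- **G:** the probes are independent standard Gaussian matrices, and the decoder is arbitrary.
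- **avg:** as in G, but the output depends only on $G/\|G\|$ and independent randomness, where $G=\frac1h\sum_j\rho_jQ_j$. P-GAP's rule for one layer belongs to this class.

**Captured Energy.** A scheme outputs either frames $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{n\times r}$, or a direction $D$ with $\|D\|=1$. For a class $\mathcal C$, define

$$\beta_{\mathcal C}=\sup_{\mathcal C}\inf_S\frac{\mathbb E\|U^\top SV\|^2}{\|S\|^2},\qquad \alpha_{\mathcal C}=\sup_{\mathcal C}\inf_S\frac{\mathbb E\langle D,S\rangle^2}{\|S\|^2},$$

where the infima run over nonzero $S$ of rank at most $s$. Independent uniformly random frames capture exactly $r^2/d$. A direction of rank at most $r$ yields frames that capture at least as much as the direction does: take $U,V$ containing its column and row spaces.

## 3 Methodology

We first describe the schemes that attain the laws, and then the argument that limits every scheme. Proofs are in the appendix.

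### 3.1 Probing a Random Block

**Motivation.** One row and one column generically determine a rank-one matrix. So $2k$ probes can reveal a block with $k^2$ entries. Spreading the same probes over the whole layer loses this effect.

Choose uniformly random sets of $\ell$ rows and $k$ columns, independently. Let $Z$ agree with $S$ on this block and vanish elsewhere. Reading $Z^\top a$ costs $k$ rank-one probes, and reading $Zb$ costs $\ell$. Below, $a,a_i,b,b_i$ are independent standard Gaussian vectors.

- **Scheme A (two rounds, $t(k+\ell)$ probes, $t\le s$).** Read $Z^\top a_1,\dots,Z^\top a_t$, and let $P$ project onto their span. Read $Z$ on an orthonormal basis of that span. Output $ZP$.
- **Scheme B (one round, $k+\ell$ probes).** Read $Zb$ and $Z^\top a$. Output $(Zb)(Z^\top a)^\top$.
- **Scheme C (one round, $s(k+\ell)$ probes).** Read $Zb_i$ and $Z^\top a_i$ for $i\le s$. Reconstruct and output $Z$.

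Outputs are normalized to give $D$, and a zero output is replaced arbitrarily.

**Proposition 1.** *The ratio $\mathbb E\langle D,S\rangle^2/\|S\|^2$ is at least $k\ell/d$ times the following factor.*

| Scheme | Assumption | Factor |
|---|---|---|
| A | $\operatorname{rank}S\le s$ | $t/s$ |
| A with $t=1$ | none | $\max\{1/k,\ 1/(3s_{\rm eff})\}$ |
| B | none | $1/(9s_{\rm eff}^2)$ |
| C | $\operatorname{rank}S\le s$ | $1$ |

Scheme B finds a left vector and a right vector that mix the $s$ singular components in unrelated ways. Scheme A matches them, which saves a factor $s$.

### 3.2 Conditioning on One Factor at a Time

**Motivation.** An exact answer has infinitely many bits, so counting information does not directly limit a scheme. The posterior of a low-rank matrix is also far from Gaussian. It becomes Gaussian once either factor is revealed.

Take $S=AB^\top$, where $A\in\mathbb R^{m\times s}$ and $B\in\mathbb R^{n\times s}$ are independent and standard Gaussian. Then $\mathbb E\|S\|^2=sd$. A guarantee valid for every $S$ can be averaged over this law, so it suffices to bound the expected captured energy and divide by $sd$. Each answer is linear in either factor:

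$$\rho_j=\langle Q_jB,A\rangle=\langle Q_j^\top A,B\rangle .$$

Let $\hat A$ be the projection of $A$ onto $\operatorname{span}\{Q_jB\}$, and let $\hat B$ be the projection of $B$ onto $\operatorname{span}\{Q_j^\top A\}$. Put $A^\circ=A-\hat A$ and $B^\circ=B-\hat B$. Then

$$S=\hat A\hat B^\top+\hat A(B^\circ)^\top+A^\circ B^\top. \tag{1}$$

The last two terms each contain a factor that is conditionally Gaussian noise. The quadratic gain comes from

$$\mathcal M=\mathbb E\|\hat A\hat B^\top\|^2 .$$

We prove $\mathcal M\le h(h+2)$ for every scheme. For non-adaptive schemes, the directions in $\mathbb R^s$ favored by $\hat A$ depend on $B$, while those favored by $\hat B$ depend on $A$. They are therefore independent, and we prove $\mathcal M\lesssim h^2/s+hs$.

## 4 Results

### 4.1 Frames below the Layer Width

**Theorem 1.** *For $h\le n$,*

$$\beta_{\rm ad}\asymp\frac{r^2+h+h^2/s}{d},\qquad \beta_{\rm na}\asymp\frac{r^2+h+h^2/s^2}{d}.$$

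*For $h\le n/256$, we have $\beta_{\rm avg}\asymp r^2/d$.*

The last statement holds already for $s=1$. For example, let $r=s=1$ and $m=n$, and let $h$ be a small constant multiple of $n$. Designed probes capture a constant share of the gradient, while the SVD of the probe average captures order $1/n^2$.

### 4.2 Results at the P-GAP Budget

**Theorem 2.** *For $S=AB^\top$ as in Section 3.2, every adaptive scheme satisfies*

$$\frac{\mathbb E\|U^\top SV\|^2}{\mathbb E\|S\|^2}\le\frac{r^2}{d}\left[1+\frac h{rs}+\frac{(h+1)\big(\sqrt{h+1}+\sqrt r+\sqrt s+2\big)^2}{r^2s}\right].$$

The bracket bounds the gain over random frames. Its values at $h=10$, rounded up, are as follows.

| | $r=128$ | $r=256$ | $r=512$ |
|---|---|---|---|
| $s=1$ | 1.29 | 1.13 | 1.06 |
| $s=4$ | 1.08 | 1.04 | 1.02 |

The bound also applies to each layer of a larger model when the other layers' gradients are held fixed. Revealing those gradients turns a joint probe into a probe of the one layer.

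Mi et al. (2025) state a sufficient probe count proportional to the mini-batch variance. That count vanishes for noiseless gradients, which Theorem 1 rules out. Their mean-square bound for the probe average drops the directional variance term present in their single-probe lemma. Our results do not dispute their measured speedups. They indicate that the explanation must lie outside the energy captured by the frames.

### 4.3 Results at Every Budget

**Theorem 3.** *For all $h\ge1$,*

$$\alpha_{\rm ad}\asymp\min\Big\{1,\ \frac hd\Big(1+\frac{\min\{h,n\}}{s}\Big)\Big\},\qquad \alpha_{\rm na}\asymp\min\Big\{1,\ \frac hd\Big(1+\frac{\min\{h,sn\}}{s^2}\Big)\Big\},$$

$$\beta_{\rm ad}\asymp\min\Big\{1,\ \frac rs,\ \frac{r^2+h+h\min\{h,n\}/s}{d}\Big\}.$$

*For even $h\le2n$,*

$$\frac{h^2}{4sd}\le\alpha_{\rm ad}\le\frac{(h+2)(h+s+1)}{sd}.$$

*For $n\ge6$ and $h\le n/2$,*

$$\frac hd\le\alpha_{\rm G}\le\frac{1+20h}{d}.$$

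Adaptivity therefore gains a factor of order $s$ throughout $s^2\le h\le n$. The gain disappears at $h\asymp sn$, so it cannot be seen in the recovery threshold.

### 4.4 Convergence and Memory Analysis

**Corollary 1.** *Let $f$ be $L$-smooth with $f(W_0)-\inf f\le\Delta$, and suppose its nonzero gradients have effective rank at most $s$. At each step, run Scheme A with $t=1$ and $\ell=k\le n$, and set $W\leftarrow W-ZP/L$. After $T$ steps,*

$$\frac1T\sum_{i<T}\mathbb E\|\nabla f(W_i)\|^2\le\frac{2L\Delta d}{kT}\min\Big\{1,\frac{3s}k\Big\}.$$

Each step makes $2k$ probes and stores $O(k)$ extra numbers. Up to rounding, the total cost of reaching accuracy $\epsilon^2$ is $4d\min\{1,3s/k\}L\Delta/\epsilon^2$ probes. This bound decreases as the budget per step grows past $3s$, and it is $12smL\Delta/\epsilon^2$ at $k=n$.

## 5 Related Work

**Subspace ZO Fine-tuning.** LOZO (Chen et al., 2024), SubZero (Yu et al., 2024) and ZO-Muon (Lang et al., 2026) use random subspaces. AIM-ZO (Xie et al., 2026) learns subspaces from activations, which is side information outside our model. The closest optimization work is Allen et al. (2026). They recover approximately low-rank gradients from order $s(m+n)$ Gaussian probes per step, and suggest that adaptive sampling may do better. Theorem 3 determines when and by how much it does. Corollary 1 matches the order of their total probe count with $2n$ probes per step, assuming only bounded effective rank.

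**Low-rank Matrix Sensing.** Kacham & Woodruff (2023) bound the number of adaptive rounds needed for recovery from noisy measurements, with at least $sn$ measurements per round. Gaussian factors serve as a hard distribution there and in Li & Woodruff (2016). Krishnamurthy & Singh (2013) study adaptivity in matrix completion. To our knowledge, the optimal partial capture from exact measurements has not previously been determined.

**Tools from Earlier Work.** Scheme A applies the randomized range finder (Halko et al., 2011) to a random block. Scheme C is generalized Nyström reconstruction (Clarkson & Woodruff, 2009; Nakatsukasa, 2020). Lemma 1 is standard. Lemma 6 follows the second-moment approach of Banks et al. (2018) and Reeves et al. (2019). Lemma 7 is a finite-sample relative of subcritical results for spiked matrices (Benaych-Georges & Nadakuditi, 2012). Our main additions are the decomposition (1), the independence argument of Lemma 5, and the matching laws.

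## 6 Conclusion

We determined, up to absolute constants, how much of a low-rank gradient can be captured with few probes. Designed probes have quadratic returns, one round of adaptivity supplies the full adaptive gain, and the Gaussian probe average gives frames of the same order as random ones. The results concern exact probes of a fixed gradient, and we report no experiments. The leading constant of $\alpha_{\rm ad}$ for $s\ll h\le n$ remains open between $1/4$ and $1$.

## A Appendix

### A.1 Gaussian preliminaries

We write $|X|_p=(\mathbb E|X|^p)^{1/p}$ for a scalar random variable, and use two standard facts.

**(F1)** If $X$ is centered Gaussian with covariance $\preceq I$ and $\Phi$ is convex, then $\mathbb E\Phi(X)\le\mathbb E\Phi(\Gamma)$. This follows from Jensen's inequality after adding an independent Gaussian that completes the covariance to $I$.

**(F2)** For $\Gamma\in\mathbb R^{a\times b}$ and $t\ge0$, we have $\Pr(\|\Gamma\|_{\rm op}>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001). Integrating gives $\big|\|\Gamma\|_{\rm op}\big|_4\le\sqrt a+\sqrt b+2$.

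**Lemma 1 (Adaptive conditioning).** *Make $h$ adaptive linear measurements of a standard Gaussian vector $g$, and let $P$ project onto their span. Given the transcript, $Pg$ is determined and $(I-P)g\sim\mathcal N(0,I-P)$. Moreover, $\|Pg\|^2$ is stochastically dominated by $\chi^2_h$. Given the transcript, $j$ further measurements increase it by a variable dominated by $\chi^2_j$.*

*Proof.* Orthonormalize the measurement vectors as they arrive, skipping any that lie in the current span. By induction, the unobserved part of $g$ is conditionally standard Gaussian on the orthogonal complement. Each new coordinate is therefore a fresh $\mathcal N(0,1)$ variable. ∎

**Lemma 2 (Gram domination).** *Let $X\in\mathbb R^{m\times s}$ be centered Gaussian with covariance $\preceq I$, and let $K=\mathbb EX^\top X$. Then $X^\top X\preceq\zeta(K+sI)$ for a random variable $\zeta\ge0$ with $\mathbb E\zeta^4\lesssim1$.*

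*Proof.* Put $H=(K+sI)^{-1/2}$ and $\zeta=\|XH\|_{\rm op}^2$. For a unit vector $y$, the variable $\|XHy\|$ has mean at most $1$. It is an $s^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a $\frac12$-net of size at most $5^s$ give, for $t\ge2$,

$$\Pr\big(\sqrt\zeta>2(1+t)\big)\le\big(5e^{-t^2/2}\big)^s\le5e^{-t^2/2}.$$

Integrating the tail proves the claim. ∎

### A.2 Analysis of the block schemes

*Proof of Proposition 1.* All outputs are supported on the block, and $\mathbb E\|Z\|^2=(k\ell/d)\|S\|^2$. For Scheme A, $\langle D,S\rangle^2\ge\|ZP\|^2$, with equality when the output is nonzero.

**Step 1. One Gaussian vector.** Let $R\ne0$, and let $RR^\top$ have positive eigenvalues $\lambda_1,\dots,\lambda_\nu$ with sum $\Lambda$. Put $w=R^\top a/\|R^\top a\|$. In the eigenbasis, Cauchy–Schwarz gives

$$\|Rw\|^2=\frac{\sum_i\lambda_i^2a_i^2}{\sum_i\lambda_ia_i^2}\ge\frac{\sum_i\lambda_ia_i^2}{\sum_{i\le\nu}a_i^2}.$$

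Hence $\mathbb E\|Rw\|^2\ge\|R\|^2/\nu$. Taking $R=Z$, whose rank is at most $k$, gives the factor $1/k$.

**Step 2. Several vectors.** Let $P_j$ project onto the span of the first $j$ vectors read, and put $R_j=Z(I-P_j)$. The next basis vector is proportional to $R_j^\top a_{j+1}$. Removing it lowers the rank of a nonzero residual by one, so $\operatorname{rank}R_j\le s-j$. By Step 1,

$$\mathbb E\big[\|R_t\|^2\mid Z\big]\le\prod_{j<t}\Big(1-\frac1{s-j}\Big)\|Z\|^2=\Big(1-\frac ts\Big)\|Z\|^2 .$$

This gives the factor $t/s$.

**Step 3. Effective rank.** Take $R=Z$ and set $\pi_i=\mathbb E[\lambda_ia_i^2/\sum_j\lambda_ja_j^2]$. Weighting the law of $a$ by $a_i^2$ and applying Jensen's inequality gives

$$\pi_i\ge\frac{\lambda_i}{\Lambda+2\lambda_i}\ge\frac{\lambda_i}{3\Lambda}.$$

Given $Z$, Scheme A with $t=1$ captures $\sum_i\lambda_i\pi_i$ in expectation. In singular coordinates, Scheme B captures

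$$\mathbb E\frac{\big(\sum_i\lambda_i^{3/2}a_ib_i\big)^2}{\big(\sum_i\lambda_ia_i^2\big)\big(\sum_i\lambda_ib_i^2\big)}=\sum_i\lambda_i\pi_i^2,$$

because cross terms vanish under sign changes. Define $\phi_q(M)=\operatorname{tr}(M^q)/(\operatorname{tr}M)^{q-1}$, with $\phi_q(0)=0$. The two captures are at least $\phi_2(ZZ^\top)/3$ and $\phi_3(ZZ^\top)/9$.

On positive semidefinite matrices, $\phi_q$ is homogeneous of degree one. It is convex, being a perspective of $M\mapsto\operatorname{tr}M^q$. Apply Jensen's inequality over the columns, use $\phi_q(XX^\top)=\phi_q(X^\top X)$, and apply it again over the rows. This gives

$$\mathbb E\phi_q(ZZ^\top)\ge\frac{k\ell}d\,\phi_q(SS^\top).$$

Finally, $\phi_2(SS^\top)=\|S\|^2/s_{\rm eff}$, and Cauchy–Schwarz gives $\phi_3(SS^\top)\ge\|S\|^2/s_{\rm eff}^2$.

**Step 4. Exact reconstruction.** Stack the vectors of Scheme C as $\Psi=[a_i]$ and $\Omega=[b_i]$. Take a full-rank factorization $Z=XY$. Almost surely, $\Psi^\top X$ has full column rank and $Y\Omega$ has full row rank. Therefore $Z=Z\Omega(\Psi^\top Z\Omega)^+\Psi^\top Z$. ∎

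### A.3 Bounds for adaptive probes

In A.3 and A.4, we take $S=AB^\top$, fix the scheme's random seed, and write $\mathcal T$ for the transcript. Apply Lemma 1 once with $B$ fixed and once with $A$ fixed. It gives the following facts.

- Given $(B,\mathcal T)$, the matrix $\hat A$ is determined and $A^\circ$ is centered Gaussian with covariance $\preceq I$.
- Given $(A,\mathcal T)$, the same holds for $\hat B$ and $B^\circ$.
- Both $\|\hat A\|^2$ and $\|\hat B\|^2$ are dominated by $\chi^2_h$.

Consequently,

$$\big|\|\hat A\|\big|_4,\ \big|\|\hat B\|\big|_4\le\big(h(h+2)\big)^{1/4}\le\sqrt{h+1},\qquad \mathcal M\le h(h+2). \tag{2}$$

**Lemma 3 (Frames).** *Every scheme satisfies*

$$\mathbb E\|U^\top SV\|^2\le\Big(\sqrt{\mathcal M}+\sqrt{h+1}\,(\sqrt r+\sqrt s+2)\Big)^2+r(h+rs). \tag{3}$$

*It also satisfies $\mathbb E\|U^\top SV\|^2\lesssim hn+r^2s$.*

*Proof.* **Step 1. Remove $A^\circ$.** Conditioning on $(B,\mathcal T)$ and using (F1),

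$$\mathbb E\|U^\top SV\|^2\le\mathbb E\|U^\top\hat AB^\top V\|^2+r\,\mathbb E\|B^\top V\|^2 .$$

Conditioning instead on $(A,\mathcal T)$ gives $\mathbb E\|B^\top V\|^2\le\mathbb E\|\hat B\|^2+rs\le h+rs$.

**Step 2. Remove $B^\circ$.** We have

$$\|U^\top\hat AB^\top V\|\le\|\hat A\hat B^\top\|+\|\hat A\|\,\|(B^\circ)^\top V\|_{\rm op}.$$

By (F1) and (F2), applied given $(A,\mathcal T)$, the last factor has $L^4$ norm at most $\sqrt r+\sqrt s+2$. Hölder's inequality and (2) give (3).

For the second claim, use $\|U^\top\hat AB^\top V\|\le\|\hat A\|\|B\|_{\rm op}$, (F2), and $r,s\le n$. ∎

**Lemma 4 (Directions).** *Every scheme satisfies*

$$\mathbb E\langle D,S\rangle^2\le(h+2)(h+s+1),\qquad \mathbb E\langle D,S\rangle^2\lesssim hn,\qquad \mathbb E\langle D,S\rangle^2\lesssim\mathcal M+hs .$$

*Proof.* **Step 1. Treat $D$ as one more probe.** Let $A'$ be the projection of $A$ onto the span of $Q_1B,\dots,Q_hB,DB$. Then

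$$|\langle D,S\rangle|=|\langle DB,A'\rangle|\le\|DB\|\,\|A'\|,\qquad \mathbb E\|A'\|^4\le(h+1)(h+3).$$

Since $\|DB\|\le\|B\|_{\rm op}$, the second bound follows.

**Step 2. Bound $DB$.** Let $D$ have singular values $\sigma_i$ and right singular vectors $w_i$. Since $\sum_i\sigma_i^2=1$, Jensen's inequality gives $\|DB\|^4\le\sum_i\sigma_i^2\|B^\top w_i\|^4$.

Reading $B^\top w_i$ takes $s$ further orthonormal measurements of $B$. Given $(A,\mathcal T)$, Lemma 1 therefore dominates $\|B^\top w_i\|^2$ by $\|\hat B\|^2+\chi^2_s$, for every $i$. The $\sigma_i$ are determined by $\mathcal T$, so

$$\mathbb E\|DB\|^4\le(h+s)(h+s+2).$$

Cauchy–Schwarz with Step 1 gives the first bound.

**Step 3. Use (1).** Write

$$\langle D,S\rangle=\langle D,\hat A\hat B^\top\rangle+\langle DB^\circ,\hat A\rangle+\langle DB,A^\circ\rangle .$$

The first term has second moment at most $\mathcal M$. By (F1), $\mathbb E\|DB^\circ\|^4\le s(s+2)$, so the second has second moment at most $(h+1)(s+1)$. Conditioning on $(B,\mathcal T)$ bounds the second moment of the third by $\mathbb E\|DB\|^2\le h+s+1$. ∎

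### A.4 Bounds for non-adaptive probes

**Lemma 5 (Independent orientations).** *Every non-adaptive scheme satisfies $\mathcal M\lesssim h^2/s+hs$.*

*Proof.* **Step 1. Two independent matrices.** With the seed fixed, the $Q_j$ are deterministic. Given $B$, the matrix $\hat A$ is thus a centered Gaussian whose covariance is a projector of rank at most $h$. The same holds for $\hat B$ given $A$. Define the $s\times s$ matrices

$$K=\mathbb E[\hat A^\top\hat A\mid B],\qquad K'=\mathbb E[\hat B^\top\hat B\mid A].$$

They are positive semidefinite with trace at most $h$. They are independent, since $K$ is a function of $B$ and $K'$ is a function of $A$.

**Step 2. Rotation.** For an orthogonal $O\in\mathbb R^{s\times s}$, we have $\operatorname{span}\{Q_jBO\}=\operatorname{span}\{Q_jB\}\,O$. Hence $K(BO)=O^\top K(B)O$, and the law of $K$ is invariant under conjugation.

It follows that $\operatorname{tr}(KK')$ has the law of $\sum_{i,j}\kappa_i\kappa_j'O_{ij}^2$. Here $\kappa_i,\kappa'_j$ are the eigenvalues of $K,K'$, and $O$ is an independent Haar matrix. Since $\mathbb EO_{ij}^4=3/(s(s+2))$, the conditional Minkowski inequality gives

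$$|\operatorname{tr}(KK')|_2\le\sqrt3\,h^2/s .$$

**Step 3. Pass to the actual Gram matrices.** Lemma 2, applied conditionally, gives

$$\hat A^\top\hat A\preceq\zeta(K+sI),\qquad \hat B^\top\hat B\preceq\zeta'(K'+sI),\qquad |\zeta|_4,|\zeta'|_4\lesssim1 .$$

Apply these inequalities in turn:

$$\begin{aligned}\|\hat A\hat B^\top\|^2=\operatorname{tr}(\hat A^\top\hat A\,\hat B^\top\hat B)&\le\zeta\operatorname{tr}(K\hat B^\top\hat B)+\zeta s\|\hat B\|^2\\&\le\zeta\zeta'\big(\operatorname{tr}(KK')+sh\big)+\zeta s\|\hat B\|^2 .\end{aligned}$$

Hölder's inequality, Step 2 and (2) finish the proof. No independence of $\zeta$ or $\zeta'$ is needed. ∎

### A.5 Bounds for Gaussian probes

In this section, $S=x=uv^\top$, where $u$ and $v$ are independent uniform unit vectors.

**Lemma 6 (Any decoder).** *If $n\ge6$ and $h\le n/2$, every Gaussian scheme satisfies $\mathbb E\langle D,x\rangle^2\le(1+20h)/d$.*

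*Proof.* View $x$ as a vector in $\mathbb R^d$. It suffices to prove

$$\mathbb E\langle\Pi,\,xx^\top-I/d\rangle\le20h/d \tag{4}$$

for every Borel function $\Pi$ of the data with $\|\Pi\|\le1$, and then take $\Pi=\operatorname{vec}(D)\operatorname{vec}(D)^\top$. By $L^1$ approximation, we may assume that $\Pi$ is continuous.

Replace the answers by $y_j=\gamma\rho_j+\sqrt{1-\gamma^2}\,\xi_j$, with independent standard Gaussians $\xi_j$ and $0<\gamma<1$. We prove (4) uniformly in $\gamma$. Bounded convergence as $\gamma\to1$ then gives the exact case.

**Step 1. Second moment.** Under the reference law $\mathbb P_0$, let all $Q_j$ and $y_j$ be independent and standard Gaussian. By Mehler's formula, the likelihood ratio given $x$ is

$$L_x=\prod_j\sum_{i\ge0}\gamma^iH_i(y_j)H_i(\langle Q_j,x\rangle),$$

where the $H_i$ are the orthonormal Hermite polynomials. For an independent copy $x'$, put $\tau=\langle x,x'\rangle$. Then $\mathbb E_0L_xL_{x'}=(1-\gamma^2\tau)^{-h}$. By Cauchy–Schwarz, the square of the left side of (4) is at most

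$$\mathbb E_0\big\|\mathbb E_x[(xx^\top-I/d)L_x]\big\|^2=\mathbb E\big[(\tau^2-1/d)(1-\gamma^2\tau)^{-h}\big].$$

**Step 2. Sum the series.** The variable $\tau$ is symmetric, and $\mathbb E\tau^2=1/d$. Expanding in $\tau$ and dropping negative terms bounds the last expression by

$$\sum_{i\ge1}\binom{h+2i-1}{2i}\mathbb E\tau^{2i+2}=\frac1d\sum_{i\ge1}\frac{((2i+1)!!)^2}{(2i)!}\prod_{j=0}^{i-1}\frac{(h+2j)(h+2j+1)}{(m+2j+2)(n+2j+2)} .$$

Here we used $\tau=\langle u,u'\rangle\langle v,v'\rangle$ and the moments of a spherical coordinate. The factorial ratio is at most $(2i+1)^2$. The factor with $j=0$ is at most $2h^2/d$. Since $h\le n/2$ and $n\ge6$, each later factor is at most $((j+2)/(j+4))^2$. The product telescopes, so the sum is at most

$$\frac{2h^2}{d^2}\sum_{i\ge1}\frac{144(2i+1)^2}{(i+2)^2(i+3)^2}\le\frac{384h^2}{d^2}.$$

Taking square roots gives (4). ∎

**Lemma 7 (The probe average).** *If $3\le h\le n/256$, every scheme in the class avg satisfies*

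$$\mathbb E\|U^\top xV\|^2\le\frac{r(r+2)}{d\,(1-128h/n)^2}+3e^{-m/16}.$$

*Proof.* **Step 1. The posterior.** Put $Y=hG/\|\rho\|$, where $\rho=(\rho_j)_j$, and put $p=h-1$. Splitting each probe along $x$ shows that

$$Y\overset{\rm law}=\chi_hx+\Gamma-\langle\Gamma,x\rangle x,$$

with $\chi_h$, $\Gamma$ and $x$ independent. Given $x$, the density of $Y$ relative to a standard Gaussian is proportional to $\langle Y,x\rangle_+^p$. Given $Y$, the vector $v$ therefore has density proportional to $\|Yv\|^p$ on the sphere. Likewise, $u$ has density proportional to $\|Y^\top u\|^p$. After fixing the seed, the frames are functions of $Y$.

**Step 2. Fourth moments.** Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $Y^\top Y$, and suppose $\theta:=p\mu_1/\|Y\|^2<1$. In the eigenbasis, take a standard Gaussian $g\in\mathbb R^n$ and put $R=\sum_i\mu_ig_i^2$.

Let $\mathbb E_*$ denote expectation after weighting by $R^{p/2}$. Under this law, $g/\|g\|$ has the posterior law of $v$, and $\|g\|^2\sim\chi^2_{n+p}$ is independent of it.

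Weighting the standard Gaussian law by $g_i^2g_j^2$, for any $i,j$, adds four degrees of freedom in total to its chi-square coordinates. It thus replaces $R$ by a variable dominated by $R+\mu_1\chi_4^2$, with independent summands. Put $N=|R|_{p/2}$. Since $p\ge2$, we have $N\ge\mathbb ER=\|Y\|^2$. Minkowski's inequality, conditional on $\chi^2_4$, gives

$$\frac{\mathbb E_*g_i^2g_j^2}{\mathbb Eg_i^2g_j^2}\le\mathbb E\Big(1+\frac{\mu_1\chi_4^2}N\Big)^{p/2}\le\mathbb Ee^{\theta\chi_4^2/2}=(1-\theta)^{-2}.$$

Expand $\|V^\top g\|^4$ into monomials. Those containing an odd power have mean zero under both laws, and the others have nonnegative coefficients. Hence $\mathbb E_*\|V^\top g\|^4\le r(r+2)(1-\theta)^{-2}$, and

$$\mathbb E\big[\|V^\top v\|^4\mid Y\big]\le\frac{r(r+2)}{n^2(1-\theta)^2}.$$

The same bound holds for $U^\top u$, with $m$ in place of $n$. Since $\|U^\top xV\|=\|U^\top u\|\|V^\top v\|$, Cauchy–Schwarz bounds the conditional capture by $r(r+2)/(d(1-\theta)^2)$.

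**Step 3. Control $\theta$.** We have $\|Y\|^2\sim\chi^2_{d-1+h}$. By (F2) and the standard chi-square tail bounds, outside an event of probability at most $3e^{-m/16}$,

$$\|\Gamma\|_{\rm op}\le3\sqrt m,\qquad \chi_h\le2\sqrt m,\qquad \|Y\|^2\ge d/2 .$$

Then $\|Y\|_{\rm op}\le2\|\Gamma\|_{\rm op}+\chi_h\le8\sqrt m$, so $\theta\le128h/n$. When $\theta>128h/n$, bound the capture by $1$. ∎

### A.6 Proofs of the main results

*Proof of Theorem 2.* Substitute $\sqrt{\mathcal M}\le h+1$ into (3) and divide by $sd$. ∎

*Proof of Theorem 1.* **Upper bounds.** Dividing (3) by $sd$ gives a bound of order

$$\frac{\mathcal M/s+hr/s+h+r^2}{d}.$$

Use $hr/s\le r^2+h^2/s^2$. Then (2) gives the adaptive bound, and Lemma 5 gives the non-adaptive bound.

For the class avg, use Lemma 7 and $e^{-m/16}\lesssim m^{-2}\le1/d$. The cases $h\le2$ follow from the adaptive bound.

**Lower bounds.** Random frames capture $r^2/d$. Reading $h$ random entries of one random column gives a rank-one direction that captures $h/d$. For $h\ge2$, take $k=\ell=\lfloor h/2\rfloor$. Scheme A with $t=1$ captures at least a constant times $h^2/(sd)$, and Scheme B at least a constant times $h^2/(s^2d)$. Both outputs have rank one. In each class, use the best available choice. ∎

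*Proof of Theorem 3.* **Upper bounds.** The first two bounds of Lemma 4 give the upper bounds on $\alpha_{\rm ad}$. Its last two bounds, with Lemma 5, give the bound on $\alpha_{\rm na}$. Lemma 6 bounds $\alpha_{\rm G}$.

For $\beta_{\rm ad}$, use Theorem 1 when $h\le n$, and the second claim of Lemma 3 otherwise. A matrix with $s$ equal nonzero singular values shows that $\beta_{\rm ad}\le r/s$. All capture ratios are at most $1$.

**Lower bounds.** Projecting $S$ onto the span of $h$ Gaussian probes captures $\min\{h,d\}/d$ in expectation. This gives the linear terms for directions, including the bound on $\alpha_{\rm G}$.

For $h\ge2s$, use Scheme C with

$$k=\min\{n,\lfloor h/(2s)\rfloor\},\qquad \ell=\min\{m,\lfloor h/(2s)\rfloor\}.$$

It captures at least a constant times $\min\{1,\,h\min\{h,sn\}/(s^2d)\}$. For $h<2s$, the linear term already suffices. This proves the law for $\alpha_{\rm na}$.

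For $2\le h\le2n$, Scheme A with $t=1$ and $k=\ell=\lfloor h/2\rfloor$ captures at least $\lfloor h/2\rfloor^2/(sd)$. For $h>2n$, use Scheme A with

$$t=\min\{s,\lfloor h/(2n)\rfloor\},\qquad k=n,\qquad \ell=\min\{m,\lfloor h/(2t)\rfloor\}.$$

It captures at least $\ell t/(ms)\ge\min\{1,h/(4sm)\}$. This proves the claims for $\alpha_{\rm ad}$.

For frames with $h>2n$, also cap $t$ at $r$, choosing $\ell$ by the same formula. The output has rank at most $r$ and captures at least $\min\{1,r/s,h/(4sm)\}$. Random frames supply the term $r^2/d$, and $h\le hn/s$. For $h\le2n$, Theorem 1 with $\min\{h,n\}$ probes suffices. ∎

*Proof of Corollary 1.* At each step, $S=\nabla f(W)$ satisfies $\langle ZP,S\rangle=\|ZP\|^2$. Smoothness gives

$$f(W-ZP/L)\le f(W)-\frac{\|ZP\|^2}{2L}.$$

Steps 1 and 3 of A.2 give

$$\mathbb E\big[\|ZP\|^2\mid W\big]\ge\frac kd\max\Big\{1,\frac k{3s}\Big\}\|\nabla f(W)\|^2 .$$

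Taking expectations and summing over the $T$ steps proves the claim. ∎
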